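# A short proof of the basic properties of the target projection dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsakas and Voorneveld (2009) proved that, in every finite normal form game, the target projection dynamic satisfies Nash stationarity, positive correlation, and innovation. They also proved that it has unique forward solutions, which stay in the strategy space and, at each fixed time, are Lipschitz continuous in the initial state. We derive their theorem from one elementary inequality, obtained by shifting probability between two actions. The inequality shows that, whenever a player moves, the actions that gain probability are exactly those whose payoff exceeds a threshold. Beyond calculus, we use only the standard existence and continuity theorem for Lipschitz differential equations.

## 1. Introduction

A dynamic model of learning can support Nash equilibrium only if it makes definite predictions and respects the players' incentives. Sandholm (2005) turned this demand into three conditions, and called a dynamic *well-behaved* if it meets them:

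> BASIC SOLVABILITY: each initial state determines one trajectory, which varies continuously with that state,
>
> NASH STATIONARITY: play is at rest precisely at the Nash equilibria,
>
> POSITIVE CORRELATION: a player who moves does so in a direction of higher payoff.

A fourth condition appears in the work of Hofbauer and Sandholm (2011) on dominated strategies:

> INNOVATION: a player who moves starts to play each unused best response.

The *target projection dynamic* originates in Friesz et al. (1994). Sandholm (2005) stated that it is well-behaved. Tsakas and Voorneveld (2009, Theorem 3.2) proved all four properties for finite normal form games, after interpreting the dynamic in terms of control costs (their Theorem 3.1). We reprove both theorems, under the same numbers.

The original proof of Theorem 3.2 treats the four properties separately. It draws on the control cost interpretation, an equivalence between linear and quadratically penalized maximization, the Projection Theorem, and an explicit formula for projection onto the simplex. Parts of it have since been shortened. The simplest complete proof that we can assemble from the literature runs as follows:

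- Nash stationarity and positive correlation follow in a few lines each from the variational characterization of projection onto a convex set (Sorin and Wan, 2016, Theorem 2.1 and Propositions 4.1 and 4.2).
- Basic solvability follows from nonexpansiveness of the projection and an invariance argument, as for the continuous gradient projection method (Antipin, 1994; Bolte, 2003; May, 2018).
- Innovation, which Sorin and Wan do not treat, is proved by contradiction from the explicit projection formula. That formula is derived from the Intermediate Value Theorem and the Karush-Kuhn-Tucker conditions (Tsakas and Voorneveld, 2009, Proposition 2.2).

We replace the variational characterization, the projection formula, and the multipliers by a single inequality between two coordinates. For a player at rest, this inequality is the best response condition. For a player in motion, it says that every action that gains probability earns more than every action that does not. The three game-theoretic properties can be read off from these two cases. The same inequality, used twice, gives the Lipschitz bound needed for solvability.

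The ingredients are classical, and our contribution is the shorter route through them. The inequality is the quadratic case of Gibbs' lemma in resource allocation (Danskin, 1967; Patriksson, 2008). A payoff threshold is implicit in the projection formula of Tsakas and Voorneveld. Matching the signs of growth rates with those of excess payoffs is familiar from selection dynamics, where the threshold is the average payoff (Nachbar, 1990; Ritzberger and Weibull, 1995). Extending a vector field by projection (see Sandholm, 2010, Ch. 4) and proving invariance with an integrating factor are standard devices.

Section 2 fixes notation and states the inequality. Section 3 defines the dynamic and proves the two theorems. The Appendix holds the one proof deferred from Section 2.

## 2. Notation and preliminaries

### 2.1. Normal form games

Throughout, the game has finitely many players $i\in N$, each with finitely many actions $a_i^1,\dots,a_i^{J_i}$. The mixed strategies of player $i$ form the unit simplex $\Delta_i\subset\mathbb R^{J_i}$, and $\Delta=\times_{i\in N}\Delta_i$. Superscripts denote coordinates. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\cdot\|_\infty$ for the maximum norm.

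For $\alpha\in\Delta$, let $U_i^j(\alpha)$ be the expected payoff of action $a_i^j$ against the other players' strategies, and let $U_i=(U_i^1,\dots,U_i^{J_i})$. The map $U_i$ is polynomial, hence Lipschitz on the compact convex set $\Delta$. A *best response* of player $i$ to $\alpha$ is a maximizer of $\langle\beta_i,U_i(\alpha)\rangle$ over $\beta_i\in\Delta_i$. The profile $\alpha$ is a *Nash equilibrium* if every $\alpha_i$ is a best response to $\alpha$.

### 2.2. Projections

We need the following facts about projection. They are proved from first principles in the Appendix.

**Proposition 2.1.** *Every $z\in\mathbb R^m$ has a unique nearest point $P(z)$, in Euclidean distance, in the unit simplex of $\mathbb R^m$. Moreover:*

*(i) If $y=P(z)$ and $y^k>0$, then $z^k-y^k\ge z^j-y^j$ for all $j$.*

*(ii) $\|P(z)-P(\bar z)\|_\infty\le 2\|z-\bar z\|_\infty$ for all $z,\bar z\in\mathbb R^m$.*

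We write $P_i$ for the projection onto $\Delta_i$.

### 2.3. Differential equations

We use the global Picard-Lindelöf theorem with Gronwall's estimate (Teschl, 2012, Ch. 2). If $F:\mathbb R^d\to\mathbb R^d$ is Lipschitz with constant $L$, then $\dot\xi=F(\xi)$ has a solution on $[0,\infty)$ from every initial point. Any two solutions on an interval $[0,T]$ satisfy

$$\|\xi(t)-\bar\xi(t)\|\le e^{Lt}\,\|\xi(0)-\bar\xi(0)\|\qquad(0\le t\le T).\tag{1}$$

In particular, a solution is determined by its initial point.

## 3. The target projection dynamic

**Definition 3.1.** The *target* of player $i$ at $\alpha\in\Delta$ is $B_i(\alpha)=P_i(\alpha_i+U_i(\alpha))$. The ***target projection dynamic (TPD)*** is the system

$$\dot\alpha_i=B_i(\alpha)-\alpha_i\qquad(i\in N).\tag{2}$$

The control cost interpretation amounts to completing a square, as in the original paper. We include it for completeness and do not use it later.

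**Theorem 3.1** (Tsakas and Voorneveld, 2009). *In a finite normal form game, for all $\alpha\in\Delta$ and $i\in N$, the target $B_i(\alpha)$ is the unique maximizer of $\langle\beta_i,U_i(\alpha)\rangle-\frac12\|\beta_i-\alpha_i\|^2$ over $\beta_i\in\Delta_i$.*

**Proof.** The objective differs from $-\frac12\|\beta_i-\alpha_i-U_i(\alpha)\|^2$ by $\langle\alpha_i,U_i(\alpha)\rangle+\frac12\|U_i(\alpha)\|^2$, which does not involve $\beta_i$. $\square$

### 3.1. General properties

We now come to the main theorem. Innovation is stated in a slightly stronger form than in the original, since the proof does not need the best response to be unused.

**Theorem 3.2** (Tsakas and Voorneveld, 2009). *In every finite normal form game, the TPD has the following properties.*

NASH STATIONARITY: *A state $\alpha\in\Delta$ satisfies $\dot\alpha=0$ if and only if it is a Nash equilibrium.*

BASIC SOLVABILITY: *From each initial state in $\Delta$ there is exactly one solution on $[0,\infty)$, and it stays in $\Delta$. There is a constant $L$, depending only on the game, such that any two solutions satisfy $\|\alpha(t)-\bar\alpha(t)\|\le e^{Lt}\|\alpha(0)-\bar\alpha(0)\|$ for all $t\ge0$.*

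POSITIVE CORRELATION: *For all $\alpha\in\Delta$ and $i\in N$ with $\dot\alpha_i\ne0$, we have $\langle\dot\alpha_i,U_i(\alpha)\rangle>0$.*

INNOVATION: *For all $\alpha\in\Delta$ and $i\in N$ with $\dot\alpha_i\ne0$, we have $\dot\alpha_i^j>0$ whenever $U_i^j(\alpha)=\max_kU_i^k(\alpha)$. In particular, this holds for unused best responses.*

**Proof.** Fix $\alpha$ and $i$, and put $p=U_i(\alpha)$ and $v=\dot\alpha_i$. The coordinates of $v$ sum to zero. Proposition 2.1*(i)*, with $z=\alpha_i+p$ and $y=\alpha_i+v$, reads

$$\alpha_i^k+v^k>0\quad\Longrightarrow\quad p^k-p^j\ge v^k-v^j\ \text{ for all }j.\tag{3}$$

If $v\neq0$, let $c=\max\{p^j: v^j\le0\}$ be the highest payoff of an action that does not gain probability. Then

$$v^k>0\quad\Longleftrightarrow\quad p^k>c.\tag{4}$$

Here "$\Leftarrow$" holds by the definition of $c$, and "$\Rightarrow$" is (3) with $j$ an index such that $v^j\le0$ and $p^j=c$.

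INNOVATION: If $v\ne0$, some $v^k$ is positive, so $\max_kp^k>c$ by (4). By (4) again, every action with maximal payoff gains probability.

POSITIVE CORRELATION: If $v\ne0$, then $\langle v,p\rangle=\sum_kv^k(p^k-c)>0$, because by (4) every term is nonnegative and those with $v^k>0$ are positive.

NASH STATIONARITY: If $v=0$, then (3) says that every action used by $\alpha_i$ has maximal payoff, so $\alpha_i$ is a best response. If $v\ne0$, it is not, since $\alpha_i+v\in\Delta_i$ earns more by positive correlation. Apply this to every player.

BASIC SOLVABILITY: The map $B=(B_i)_{i\in N}:\Delta\to\Delta$ is Lipschitz by Proposition 2.1*(ii)*. Extend it to $\times_i\mathbb R^{J_i}$ by first applying $P_i$ to each player's component. The extension is still Lipschitz and still takes values in $\Delta$. By Section 2.3, the equation $\dot\alpha=B(\alpha)-\alpha$ has unique solutions on $[0,\infty)$, and they satisfy (1). Multiplying the equation by $e^t$ and integrating gives

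$$e^t\alpha_i(t)=\alpha_i(0)+\int_0^te^sB_i(\alpha(s))\,ds.$$

If $\alpha(0)\in\Delta$, the right-hand side has nonnegative coordinates with sum $1+(e^t-1)=e^t$. So the solution stays in $\Delta$, where the extended equation is (2). $\square$

**Remark 3.1.** The original statement leaves implicit that time runs forward and that the Lipschitz constant depends on $t$. Neither qualification can be dropped. If a moving player has an unused best response, innovation shows that going backward in time would make its probability negative. For the second point, take the $2\times2$ coordination game with payoff 1 on the diagonal and 0 elsewhere. States $\alpha_1=\alpha_2=(s,1-s)$ with $\frac14\le s\le\frac34$ obey $\dot s=s-\frac12$. Solutions starting arbitrarily close to the rest point $s=\frac12$ therefore reach $s=\frac34$, so no single constant works for all $t$. $\triangleleft$

## Appendix

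**Proof of Proposition 2.1.** Nearest points exist by compactness. We prove *(i)* and *(ii)* for arbitrary nearest points $y$ to $z$ and $\bar y$ to $\bar z$. Uniqueness is then the case $\bar z=z$ of *(ii)*.

*(i)* Let $j\ne k$ and $0<\varepsilon\le y^k$. Moving mass $\varepsilon$ from coordinate $k$ to coordinate $j$ keeps $y$ in the simplex and changes $\|z-y\|^2$ by

$$2\varepsilon\big[(z^k-y^k)-(z^j-y^j)+\varepsilon\big].$$

This change is nonnegative. Divide by $2\varepsilon$ and let $\varepsilon\to0$.

*(ii)* Put $d=y-\bar y$ and $w=z-\bar z$, and assume $d\ne0$. Let $d^k$ be the largest coordinate of $d$ and $d^j$ the smallest. As the coordinates sum to zero, $d^k>0>d^j$, so $y^k>0$ and $\bar y^j>0$. By *(i)*,

$$z^k-y^k\ge z^j-y^j\qquad\text{and}\qquad\bar z^j-\bar y^j\ge\bar z^k-\bar y^k.$$

Adding these gives the middle inequality in

$$\|d\|_\infty\le d^k-d^j\le w^k-w^j\le2\|w\|_\infty.\qquad\square$$
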